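\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assume}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Err}{\operatorname{Err}}

\title{A speed limit for primal-dual dynamical systems and the exact optimality of critical vanishing damping}
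\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time rescaling gives dynamical systems for linearly constrained convex minimization convergence rates of any polynomial order, so a rate alone does not tell whether a system is efficient. We prove lower bounds that are invariant under changes of time. They hold for every system that uses the gradient and the constraint operator through a Lipschitz feedback, which may be nonlinear, nonautonomous and have memory. An inertial primal-dual system carries two clocks, $S$ for the gradient and $C$ for the constraint operator. When the feedback is of lower order and $S=o(C)$, we show that the minimax value of $f(x)-f_*+\rho\|Ax-b\|$, over problems with a solution at distance at most $R$, is asymptotically
\[
\max_{R_1^2+R_2^2=R^2}\Big\{\frac{2R_1^2}{S^2}+\frac{\rho R_2}{C}\Big\}.
\]
The primal-dual system with damping $3/t$ and extrapolation $t/2$ attains this value, constant included. For every system we also construct a single problem on which the lower bounds hold along a sequence of times, up to an arbitrarily slowly vanishing factor. In particular, the rates of Hulett and Nguyen for time rescaled dynamics cannot be improved by any system with comparable clocks.
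\end{abstract}

\noindent\textbf{Key Words.} Primal-dual dynamical system, time rescaling, vanishing damping, lower complexity bound, minimax optimality, finite speed of propagation

\vspace{1ex}
\noindent\textbf{AMS subject classification.} 37N40, 46N10, 65K10, 90C25, 90C60

\section{Introduction}

\subsection{Problem statement and motivation}

Our subject is the problem
\begin{equation}\label{pb}
\min f(x)\quad\text{subject to}\quad Ax=b,
\end{equation}
under the standing hypotheses
\begin{equation}\label{hyp}
\begin{cases}
\sX,\sY\text{ are infinite-dimensional real Hilbert spaces};\\
f\colon\sX\to\sR\text{ is convex and }\nabla f\text{ is $1$-Lipschitz};\\
A\colon\sX\to\sY\text{ is linear, }\|A\|\le1,\text{ and }b\in\sY;\\
\Lag(x,\lambda):=f(x)+\langle\lambda,Ax-b\rangle\text{ has a saddle point }(x_*,\lambda_*).
\end{cases}
\end{equation}
The two bounds by $1$ only fix the units of the objective and of the constraint.

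Su, Boyd and Cand\`es \cite{SBC} modelled Nesterov's method by the equation $\ddot x+\frac3t\dot x+\nabla f(x)=0$. Primal-dual versions for \eqref{pb} were developed by Zeng, Lei and Chen \cite{ZLC}, He, Hu and Fang \cite{HHF}, Attouch, Chbani, Fadili and Riahi \cite{ACFR}, and Bo\c t and Nguyen \cite{BN}. Using the time scaling technique of \cite{ACR}, Hulett and Nguyen \cite{HN} studied
\begin{equation}\label{TR}\tag{TR}
\begin{dcases}
\ddot x+\frac\alpha t\dot x+\delta(t)\Big(\nabla f(x)+A^*(\lambda+\theta t\dot\lambda)+\beta A^*(Ax-b)\Big)=0,\\
\ddot\lambda+\frac\alpha t\dot\lambda-\delta(t)\Big(A(x+\theta t\dot x)-b\Big)=0,
\end{dcases}
\qquad t\ge t_0>0.
\end{equation}
For $\delta>0$ of class $C^1$ and
\begin{equation}\label{adm}
\alpha\ge3,\qquad\beta\ge0,\qquad\frac1{\alpha-1}\le\theta\le\frac12,\qquad\frac{t\dot\delta(t)}{\delta(t)}\le\frac1\theta-2,
\end{equation}
they obtained the rate $\bO(1/(t^2\delta(t)))$ for the primal-dual gap, the feasibility measure and the objective error. In finite dimension, He, Huang, Xiao and Fang \cite{HHXF} have since proved trajectory convergence for critical parameters and little-$o$ rates for noncritical ones.

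These are upper bounds, and any upper bound can be improved by traversing the same curve faster \cite{WWJ}. It is therefore not clear what rescaling achieves, nor whether a better design than \eqref{TR} exists. In discrete time such questions are settled by lower complexity bounds \cite{NY,Nem,Nes,OX}, in some cases with exact constants \cite{Drori,JDR}. Those bounds do not transfer directly by simulation, because the error estimates for discretizing a Lipschitz equation grow exponentially with time.

In continuous time, Muehlebach and Jordan \cite{MJ} bounded the local exponential rate of time-normalized autonomous systems near a nondegenerate minimizer. Ushiyama, Sato and Matsuo \cite{USM1,USM2} normalize time by the spectral radius of the Jacobian and compare a given equation with its own rescalings. Slow examples for Nesterov's equation itself appear in \cite{SBC,Ryu}. We know of no published lower bound that covers general nonlinear systems on merely convex or constrained problems.

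We prove such a bound. To each system we attach three numbers that do not change under reparametrization: a gradient clock $S$, a constraint clock $C$, and the total Lipschitz gain $K$ of all remaining terms. For \eqref{TR} with $\beta=0$ one has $S=\int\sqrt\delta$ and $C=\int\theta t\delta$, while $K$ is typically logarithmic. Our results are the following.
\begin{enumerate}
\item Every system has a worst-case objective error of order at least $(1+S+K)^{-2}$ and a worst-case feasibility measure of order at least $(1+C+S+K)^{-1}$ (Theorem \ref{thm:lower}). No linearity, symmetry or linear span condition is assumed.
\item When $K\ll S\ll C$, we determine the minimax error with its constant. It is attained by \eqref{TR} with $\alpha=3$, $\theta=\frac12$, $\beta=0$ and $\delta\equiv1$, after scaling the constraint (Theorem \ref{thm:exact}).
\item Up to an arbitrarily slowly vanishing factor, the bounds in (i) hold on one fixed problem along a sequence of times (Theorem \ref{thm:single}).
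\end{enumerate}

Several ingredients are borrowed. Our objective is a smoothed maximum of affine functions, as in \cite{NY,GN,Drori}, and our constraint is the usual difference operator \cite{Nes,OX}. Hiding coordinates by a random embedding is standard in discrete time \cite{CDHS}. Comparing a trajectory with one for which an oracle is switched off is the idea of the analog query bound of Farhi and Gutmann \cite{FG}. Finite propagation speed and exponential weights go back to \cite{LR,CT}. The matching upper bound comes from a known energy \cite{ZLC,BN}. The main new tool is Lemma \ref{lem:dec}, which shows that in a suitable frame an arbitrary nonlinear feedback can be estimated one coordinate at a time.

\subsection{Notations and a preliminary result}

A \emph{problem} is a triple $(f,A,b)$ satisfying \eqref{hyp}, and $f_*:=f(x_*)$. All primal trajectories start at $0$. For $R,\rho>0$, let $\mathcal P(R,\rho)$ be the class of problems that have a saddle point with $\|x_*\|\le R$ and $\|\lambda_*\|\le\rho$. Set
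\[
\Err(x):=f(x)-f_*+\rho\|Ax-b\|=\max_{\|\lambda\|\le\rho}\Lag(x,\lambda)-f_*.
\]
Since $f(x)-f_*\ge-\|\lambda_*\|\|Ax-b\|$, this quantity controls the primal-dual gap, $\|Ax-b\|$ and $|f(x)-f_*|$ whenever $\rho>\|\lambda_*\|$. For $S,C>0$, maximizing a concave quadratic in $R_2\in[0,R]$ gives
\begin{equation}\label{V}
V(S,C):=\max_{R_1^2+R_2^2=R^2}\Big\{\frac{2R_1^2}{S^2}+\frac{\rho R_2}{C}\Big\}=
\begin{dcases}
\frac{2R^2}{S^2}+\frac{\rho^2S^2}{8C^2}&\text{if }\rho S^2\le4RC,\\
\frac{\rho R}{C}&\text{otherwise}.
\end{dcases}
\end{equation}
In both cases,
\begin{equation}\label{V2}
V(S,C)=\frac{2R^2}{T^2}+\frac{\rho^2T^2}{8C^2}\qquad\text{for }T=\min\big\{S,\,2\sqrt{RC/\rho}\big\}.
\end{equation}

\section{Primal-dual flows and their clocks}

\subsection{The class of dynamical systems}

The state is $w=(x,p,q,m)\in\sH:=\sX\times\sX\times\sY\times\sM$, where the memory space $\sM$ is an arbitrary Hilbert space. The system may examine the problem at $J\ge1$ pairs of points $Y_j(t)w\in\sX$ and $Z_j(t)w\in\sY$, called \emph{probes}. It receives the answers
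\[
O(t,w):=\Big(\nabla f\big(Y_j(t)w\big),\ AY_j(t)w-b,\ A^*Z_j(t)w\Big)_{1\le j\le J}.
\]
A \emph{flow} is a system of the form
\begin{mdframed}
\begin{equation}\label{flow}
\begin{pmatrix}\dot x\\ \dot p\\ \dot q\\ \dot m\end{pmatrix}
=s(t)\begin{pmatrix}p\\-\nabla f(x)\\0\\0\end{pmatrix}
+c(t)\begin{pmatrix}0\\-A^*q\\Ap\\0\end{pmatrix}
+G\big(t,w,O(t,w)\big),\qquad w(0)=0,
\end{equation}
\end{mdframed}
whose data satisfy the following conditions. We call $G$ the \emph{feedback}.

\begin{mdframed}
\begin{assume}\label{ass}
The data $s,c,k,G,Y_j,Z_j$ do not depend on the problem. The functions $s,c,k\colon[0,+\infty)\to[0,+\infty)$ are locally integrable. The operators $Y_j(t),Z_j(t)$ are linear, of norm at most $J$, and norm continuous in $t$. The map $G$ is strongly measurable in $t$, $G(\cdot,0,0)$ is locally integrable, and
\[
\|G(t,w,o)-G(t,w',o')\|\le k(t)\big(\|w-w'\|+\|o-o'\|\big).
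\]
\end{assume}
\end{mdframed}

The right-hand side of \eqref{flow} is Lipschitz in $w$, with a locally integrable constant that is the same for all problems. Hence there is a unique locally absolutely continuous trajectory. The \emph{clocks} of the flow are
\[
S(t):=\int_0^ts,\qquad C(t):=\int_0^tc,\qquad K(t):=\int_0^tk.
\]
A change of time multiplies $s$, $c$ and $k$ by its derivative, so it preserves the values of the clocks at each point of the trajectory. For convenience we put $Y_0w:=x$ and $Z_0:=0$.

\begin{rmk}\label{rmk:general}
The first two terms of \eqref{flow} are not a restriction. For $s=c=0$ we obtain an arbitrary Lipschitz differential equation driven by the answers $O$. This covers gradient and Arrow--Hurwicz flows, higher-order equations, Tikhonov regularization, and Hessian-driven damping in its first-order formulation. We display the two terms separately in order to obtain sharp constants for inertial systems. The condition $w(0)=0$ is not a restriction either, since $G$ can produce any other initial state during a preliminary time interval.
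\end{rmk}

\subsection{The clocks of the time rescaled system}

\begin{prop}\label{prop:TR}
The system \eqref{TR} with $x(t_0)=0$ can be written as a flow with $J=1$ and, for $t\ge t_0$,
\[
s=\sqrt\delta,\qquad c=\sqrt{\theta^2t^2\delta^2+\beta\delta},\qquad k=\bO\big(1/t+|\dot\delta|/\delta\big).
\]
If \eqref{adm} holds and $\delta$ is nondecreasing, then $S(t)\asymp t\sqrt{\delta(t)}$, $C(t)\asymp t^2\delta(t)$ and $K(t)=\bO(\ln t)$ as $t\to+\infty$.
\end{prop}

\begin{proof}
Put $r:=Ax-b$, $v:=\lambda+\theta t\dot\lambda$, $\xi:=\alpha\theta-\theta-1$ and $\omega:=\sqrt{\theta^2t^2\delta+\beta}$, so that $c=s\omega$. Define
\[
p:=\dot x/s,\qquad q:=(v+\beta r)/\omega,\qquad m=(m_1,m_2):=(\lambda/\omega,\ q-\omega r).
\]
The dual equation reads $\dot v=-\xi\dot\lambda+\theta t\delta(r+\theta tA\dot x)$. Consequently
\begin{align*}
\dot p&=-s\nabla f(x)-cA^*q-\Big(\frac\alpha t+\frac{\dot\delta}{2\delta}\Big)p,&\dot q&=cAp+\Gamma,\\
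\dot m_1&=\frac{\dot\lambda}\omega-\frac{\dot\omega}\omega m_1,&\dot m_2&=\Gamma-\frac{\dot\omega}\omega(q-m_2),
\end{align*}
where
\[
\Gamma=-\frac{\dot\omega}\omega q-\xi\frac{\dot\lambda}\omega+\frac{\theta t\delta}{\omega^2}(q-m_2),\qquad
\frac{\dot\lambda}\omega=\frac1{\theta t}\Big(q-\frac\beta{\omega^2}(q-m_2)-m_1\Big).
\]
The bound on $k$ follows from $\beta\le\omega^2$, $\theta t\delta/\omega^2\le1/(\theta t)$ and $|\dot\omega|/\omega\le1/t+|\dot\delta|/(2\delta)$. The state $w(t_0)$ is an affine function of $b$, which is read from the probe $Y_1=0$. On $[0,t_0]$ we therefore take $s=c=0$ and $G=w(t_0)/t_0$. Under the last hypotheses, $\dot\delta/\delta=\bO(1/t)$ and $\delta(t/2)\asymp\delta(t)$, which gives the orders of the clocks.
\end{proof}

\section{A speed limit for all flows}

In this section a flow and a time $T>0$ are fixed.

\subsection{Decoupling the feedback}

A \emph{frame} $e=(e_i)_{i\in I}$ consists of a finite orthonormal family in $\sX$ and a finite orthonormal family in $\sY$. Let $U$ and $U'$ be the corresponding isometries from Euclidean spaces into $\sX$ and $\sY$. A problem $(F,B,\hat b)$ on these Euclidean spaces is \emph{embedded} by setting
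\[
f=F\circ U^*,\qquad A=U'BU^*,\qquad b=U'\hat b.
\]
We call the result a \emph{finite problem}. The \emph{sum} of problems with mutually orthogonal frames is obtained by adding their objectives, their operators and their right-hand sides. It again satisfies \eqref{hyp}.

For a tuple $z$ of vectors, let $|z|_i$ be the Euclidean norm of the inner products of $e_i$ with those entries of $z$ that lie in the same space as $e_i$. Memory entries are ignored. Along the trajectory generated by a finite problem we write $G(t)$ for the feedback and set
\[
\pi_i:=\big|\big(s\nabla f(x)+cA^*q,\ cAp\big)\big|_i,\qquad o_i:=|O(t,w)|_i.
\]
Let $d_i$ be the solution of
\begin{equation}\label{d}
\dot d_i=(s+k)d_i+\pi_i+ko_i,\qquad d_i(0)=0.
\end{equation}
The function $d_i$ measures how much the flow has been told about the direction $e_i$.

\begin{lem}\label{lem:dec}
Let $(F,B,\hat b)$, a subset $I'\subseteq I$ and $\varepsilon>0$ be given. Let the vectors $e_i$, $i\notin I'$, be prescribed, and let $\sX'\subseteq\sX$ and $\sY'\subseteq\sY$ be infinite-dimensional subspaces orthogonal to them. Then the frame can be completed by vectors of $\sX'$ and $\sY'$ so that, for every $i\in I'$, on $[0,T]$,
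\begin{align}
|G(t)|_i&\le k(d_i+o_i)+\varepsilon_i(t),&&\text{where }\varepsilon_i\ge0\text{ and }\textstyle\int_0^T\varepsilon_i\le\varepsilon,\label{decG}\\
|Y_jw|_i+|Z_jw|_i&\le Jd_i+\varepsilon,&&0\le j\le J.\label{decY}
\end{align}
\end{lem}

\begin{proof}
$\bullet$ \textit{Opening the loop.} Along a trajectory, the vectors $\nabla f(x)$, $A^*q$, $Ap$ and the entries of $O(t,w)$ lie in the span of the frame. Their coordinates form a continuous function $\psi$ from $[0,T]$ into a fixed Euclidean space, which we call the \emph{signal}.

Conversely, take any frame $e$ and any continuous $\psi$. Let $w[e,\psi]$ solve \eqref{flow} with the vectors just listed replaced by those with coordinates $\psi(t)$, and let $G[e,\psi]$ be the feedback along this solution. Gronwall's lemma gives a constant $L$, independent of $e$, such that
\begin{equation}\label{stab}
\big\|w[e,\psi]-w[e,\bar\psi]\big\|_\infty+\int_0^T\big\|G[e,\psi]-G[e,\bar\psi]\big\|\,dt\le L\|\psi-\bar\psi\|_\infty.
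\end{equation}
Let $\psi^i$ be the signal $\psi$ with all its coordinates along $e_i$ set to zero. Then $w[e,\psi^i]$ and $G[e,\psi^i]$ do not depend on $e_i$.

$\bullet$ \textit{Compactness.} The Lipschitz constant of the right-hand side of \eqref{flow} and its norm at $w=0$ have integrable bounds that do not depend on the frame. Hence the true trajectories are bounded and equicontinuous, uniformly over all frames, and so are their signals. Fix $\varepsilon'>0$. By the Arzel\`a--Ascoli theorem, these signals have a finite $\varepsilon'$-net $\Psi$ in the uniform norm.

For the same reason, uniformly in $e$, $i$ and $\psi\in\Psi$, the functions $G[e,\psi^i]$ are bounded in $L^1$, and the paths $Y_jw[e,\psi^i]$ and $Z_jw[e,\psi^i]$ are bounded and equicontinuous. Choose a finite set $\mathcal T\subset[0,T]$ such that every value of each of these paths is within $\varepsilon'$ of one of its values on $\mathcal T$.

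$\bullet$ \textit{A random frame.} For each $i\in I'$ reserve $\nu$ orthonormal vectors in $\sX'$ or $\sY'$, as appropriate, with all reserved families mutually orthogonal. Draw $e_i$ uniformly from its family, independently for different $i$. If a tuple $z$ does not depend on $e_i$, Bessel's inequality bounds the mean of $|z|_i$ over the choice of $e_i$ by $\|z\|/\sqrt\nu$. Therefore
\[
\sum_{i\in I'}\sum_{\psi\in\Psi}\bigg(\int_0^T\big|G[e,\psi^i]\big|_i\,dt+\sum_{j=0}^J\sum_{t\in\mathcal T}\Big(\big|Y_jw[e,\psi^i](t)\big|_i+\big|Z_jw[e,\psi^i](t)\big|_i\Big)\bigg)
\]
has mean $\bO(\nu^{-1/2})$, because $\Psi$ and $\mathcal T$ do not depend on $\nu$. For large $\nu$ there is a frame $e$ for which this sum is at most $\varepsilon'$. We fix such a frame.

$\bullet$ \textit{Comparison.} Let $\psi$ be the true signal for this frame, so that $w=w[e,\psi]$. Put $w^i:=w[e,\psi^i]$ and $\varepsilon_i:=|G[e,\psi^i]|_i$. Approximating $\psi$ by an element of $\Psi$ and using \eqref{stab}, we obtain
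\[
\int_0^T\varepsilon_i\le(1+L)\varepsilon',\qquad|Y_jw^i|_i+|Z_jw^i|_i\le(2+JL)\varepsilon'.
\]
Here one of the last two terms is zero, since $e_i$ belongs to only one of the two spaces. Take $\varepsilon':=\varepsilon/(2+JL)$. The equations for $w$ and $w^i$ give
\[
\|\dot w-\dot w^i\|\le(s+k)\|w-w^i\|+\pi_i+ko_i,
\]
and hence $\|w-w^i\|\le d_i$. Now \eqref{decG} and \eqref{decY} follow from Assumption \ref{ass}.
\end{proof}

\subsection{Propagation through the objective function}

Fix $\eta\in(0,\frac12]$ and $R_1>0$. The following constants depend only on $\eta$ and $J$:
\begin{gather*}
h:=\sqrt{6/\eta},\qquad H:=\frac{h^2}2+3=(1+\eta)\frac{h^2}2,\qquad E:=e^{2h+2},\\
D:=E(h+2J)+J,\qquad\kappa:=\frac1{8JD(1+2h)}.
\end{gather*}
Choose an integer $N_0=N_0(\eta)\ge1$ such that $(N+2)(N+2+\ln(N+1))\le(1+\eta)N^2$ for all $N\ge N_0$, and put
\begin{equation}\label{N}
N:=N_0+\big\lceil S(T)/h+K(T)/\kappa\big\rceil.
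\end{equation}
For $l\ge1$ let $\varphi_l:=\varphi/l$ and $\gamma_l:=\sqrt{(\varphi_l-\varphi_{l+1})/H}$, where $\varphi>0$. On $\sR^{N+1}$ define
\begin{equation}\label{F}
F(X):=\max\bigg\{\sum_{l=1}^{N+1}\Big(a_l(\varphi_l-\gamma_lX_l)-\frac12a_l^2\gamma_l^2\Big)\ :\ a_l\ge0,\ \sum_{l=1}^{N+1}a_l\le1\bigg\}.
\end{equation}
By Lemma \ref{lem:F}, $F$ is convex, has a $1$-Lipschitz gradient, and attains its minimum $0$ at $X^*:=(\varphi_l/\gamma_l)_l$. We choose $\varphi$ so that $\|X^*\|=R_1$. Thus
\begin{equation}\label{R1}
R_1^2=H\varphi\sum_{l=1}^{N+1}\Big(1+\frac1l\Big)\le H\varphi\big(N+2+\ln(N+1)\big).
\end{equation}
An embedding $(f_1,0,0)$ of $(F,0,0)$ by vectors $e_1,\dots,e_{N+1}\in\sX$ is called an \emph{objective block}. The next proof shows that its directions are revealed one at a time, each after an interval of length about $h$ on the clock $S$.

\begin{lem}\label{lem:obj}
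Let the flow run on a finite problem that has an objective block as a summand. Suppose that \eqref{decG} and \eqref{decY} hold for the indices of this block, with $\varepsilon\le\gamma_{N+1}/(4+4S(T))$. Then
\[
f_1\big(Y_j(T)w(T)\big)\ge\frac{2R_1^2}{(1+\eta)^2h^2N^2},\qquad0\le j\le J.
\]
\end{lem}

\begin{proof}
Write $X_i:=\langle x,e_i\rangle$. Since $Ae_i=0$ and $-\gamma_i\le\partial_iF\le0$, we have $\pi_i=s|\partial_iF(X)|\le s\gamma_i$ and $o_i\le J\gamma_i$. Integrating the first two lines of \eqref{flow} gives
\begin{equation}\label{Xi}
\bigg|X_i(t)+\int_0^t\big(S(t)-S(\tau)\big)s(\tau)\,\partial_iF(X(\tau))\,d\tau\bigg|\le\int_0^t\big(1+S(t)-S(\tau)\big)|G(\tau)|_i\,d\tau.
\end{equation}
By \eqref{N}, there are times $0=\tau_0\le\dots\le\tau_N=T$ such that, on each interval $[\tau_{l-1},\tau_l]$, $S$ increases by at most $h$ and $K$ by at most $\kappa$. Put $\tau_{-1}:=0$. We prove by induction on $l=1,\dots,N$ that, on $[0,\tau_l]$,
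\begin{equation}\label{claim}
\partial_iF(X)=0\ \text{ for }i>l\qquad\text{and}\qquad o_i=0\ \text{ for }i>l+1.
\end{equation}

Assume this for all smaller values of $l$. Let $t$ be the largest time in $[\tau_{l-1},\tau_l]$ such that \eqref{claim} holds on $[0,t)$, and let $i\ge l$. Then $o_i$ and $d_i$ vanish before $\tau_{l-2}$, and $\pi_i$ vanishes before $\tau_{l-1}$. If $i>l$, then $\pi_i$ vanishes before $t$. Solving \eqref{d} on $[\tau_{l-2},t]$, we find that on $[0,t]$
\begin{equation}\label{dbound}
d_l\le E(h+2\kappa J)\gamma_l,\qquad d_i\le2\kappa JE\gamma_i\quad(i>l).
\end{equation}
In particular $d_i+o_i\le D\gamma_i$ for $i\ge l$. By \eqref{decG}, the right-hand side of \eqref{Xi} is then at most
\[
(1+2h)\,2\kappa D\gamma_i+(1+S(T))\varepsilon\le\gamma_i/2.
\]
The integral on the left of \eqref{Xi} vanishes for $i>l$, and its modulus is at most $\gamma_lh^2/2$ for $i=l$. Using also \eqref{decY}, \eqref{dbound} and $2\kappa J^2E\le\frac14$, we obtain at time $t$
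\begin{equation}\label{margin}
X_l\le\Big(H-\frac52\Big)\gamma_l,\qquad|\langle Y_jw,e_i\rangle|\le\frac{\gamma_i}2\quad(i>l,\ 0\le j\le J).
\end{equation}
By continuity, at all times near $t$ Lemma \ref{lem:F}(ii) applies to $x$ with index $l$ and to every probe $Y_jw$ with index $l+1$. So \eqref{claim} holds near $t$. This forces $t=\tau_l$ and completes the induction.

For $l=N$, \eqref{margin} shows that $y:=Y_j(T)w(T)$ satisfies $|\langle y,e_{N+1}\rangle|\le\gamma_{N+1}/2$. Taking $a_{N+1}=1$ in \eqref{F} gives
\[
f_1(y)\ge\varphi_{N+1}-\gamma_{N+1}^2\ge\varphi_{N+2}=\frac{\varphi}{N+2}.
\]
The assertion follows from \eqref{R1} and the choice of $H$ and $N_0$.
\end{proof}

\subsection{Propagation through the constraint}

Keep $\eta\in(0,\frac12]$ and fix $R_2>0$. Set
\begin{equation}\label{n}
\Theta:=(\eta+3\eta^2)C(T)+S(T)+\frac{6J^2}{\eta^2}K(T),\qquad n:=\Big\lceil\frac{\Theta+\ln(4J/\eta^3)}{2\eta}\Big\rceil,\qquad\chi:=\frac{R_2}{\sqrt n}.
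\end{equation}
Consider a frame $e_1,\dots,e_{2n}$ with $e_l\in\sY$ for odd $l$ and $e_l\in\sX$ for even $l$. Quantities with index $0$ or $2n+1$ are zero. Define
\[
A_2e_l:=\tfrac12(e_{l-1}-e_{l+1})\quad(l\text{ even}),\qquad b_2:=\tfrac\chi2e_1,
\]
and let $A_2$ vanish on the orthogonal complement of these vectors. Then $\|A_2\|\le1$, and the vector $\chi\sum_{l\text{ even}}e_l$, whose norm is $R_2$, solves $A_2x=b_2$. We call $(0,A_2,b_2)$ a \emph{constraint block}.

\begin{lem}\label{lem:con}
Let the flow run on a finite problem that has a constraint block as a summand. Suppose that \eqref{decG} and \eqref{decY} hold for the indices of this block, with $\varepsilon\sum_{l=1}^{2n}e^{\eta l}\le\eta\chi/2$. Then
\[
\big\|A_2Y_j(T)w(T)-b_2\big\|\ge(1-\eta)\frac{R_2}{2n},\qquad0\le j\le J.
\]
\end{lem}

\begin{proof}
Put $\zeta_l:=\langle q,e_l\rangle$ for odd $l$ and $\zeta_l:=\langle p,e_l\rangle$ for even $l$. The gradient of $f$ is orthogonal to the block, so \eqref{flow} gives
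\[
\dot\zeta_l=\frac c2(\zeta_{l+1}-\zeta_{l-1})+g_l,\qquad|g_l|\le|G|_l,\qquad\pi_l=\frac c2|\zeta_{l+1}-\zeta_{l-1}|.
\]
We use the weighted norm $\|a\|_\eta^2:=\sum_le^{2\eta l}a_l^2$ and write $z:=\|\zeta\|_\eta$ and $d:=\|(d_l)\|_\eta$. Both index shifts have norm at most $e^\eta\le2$, so $\|(\pi_l)\|_\eta\le2cz$. By \eqref{decY},
\[
o_l\le\frac{J^2}2(d_{l-1}+d_{l+1})+J\varepsilon+\frac{J\chi}2\mathbf 1_{\{l=1\}},\qquad\text{and hence}\qquad\|(o_l)\|_\eta\le2J^2(d+\chi).
\]
Summation by parts yields
\[
\frac12\sum_le^{2\eta l}\zeta_l(\zeta_{l+1}-\zeta_{l-1})=-\sinh(\eta)\sum_l\big(e^{\eta l}\zeta_l\big)\big(e^{\eta(l+1)}\zeta_{l+1}\big)\le(\eta+\eta^2)z^2.
\]
Let $\tilde\varepsilon:=\sum_le^{\eta l}\varepsilon_l$, so that $\int_0^T\tilde\varepsilon\le\chi$. From \eqref{decG} and \eqref{d} we get, almost everywhere,
\begin{align*}
\dot z&\le(\eta+\eta^2)cz+3J^2k(d+\chi)+\tilde\varepsilon,\\
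\dot d&\le2cz+sd+3J^2k(d+\chi).
\end{align*}
Therefore $\Lambda:=z+\eta^2(d+\chi)$ satisfies
\[
\dot\Lambda\le\Big((\eta+3\eta^2)c+s+\frac{6J^2}{\eta^2}k\Big)\Lambda+\tilde\varepsilon,\qquad\Lambda(0)=\eta^2\chi.
\]
Gronwall's lemma gives $\Lambda(T)\le2\chi e^\Theta$. For $y:=Y_j(T)w(T)$, it follows from \eqref{decY} and \eqref{n} that
\[
|\langle y,e_{2n}\rangle|\le Jd_{2n}(T)+\varepsilon\le2J\chi\eta^{-2}e^{\Theta-2\eta n}+\varepsilon\le\eta\chi.
\]
Finally, the sum $\sum_{l\text{ odd}}\langle A_2y-b_2,e_l\rangle$ telescopes to $\frac12(\langle y,e_{2n}\rangle-\chi)$. It has $n$ terms, so the Cauchy--Schwarz inequality gives $\|A_2y-b_2\|\ge(1-\eta)\chi/(2\sqrt n)$, as claimed.
\end{proof}

\subsection{Lower bounds for the primal-dual gap, the feasibility measure and the objective function value}

\begin{thm}\label{thm:lower}
For every $\eta\in(0,1)$ and $J\ge1$ there is $M=M(\eta,J)\ge1$ with the following property. For every flow with $J$ probes and all $T,R_1,R_2>0$, there is a finite problem with $f\ge f_*=0$ and a saddle point $(x_*,0)$, $\|x_*\|^2=R_1^2+R_2^2$, such that
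\begin{align}
f(y)-f_*&\ge(1-\eta)\frac{2R_1^2}{\big(S(T)+M(1+K(T))\big)^2},\label{low1}\\
\|Ay-b\|&\ge(1-\eta)\frac{R_2}{C(T)+M\big(1+S(T)+K(T)\big)}\label{low2}
\end{align}
for $y=x(T)$ and for every probe $y=Y_j(T)w(T)$.

More generally, let a finite problem $P^\circ$ and infinite-dimensional subspaces $\sX',\sY'$ orthogonal to its frame be given. Then $(f,A,b)$ can be chosen with its frame in these subspaces, so that \eqref{low1} and \eqref{low2} hold along the trajectory generated by the sum of $P^\circ$ and $(f,A,b)$.
\end{thm}

\begin{proof}
Let $(f,A,b)$ be the sum of an objective block and a constraint block, both built with $\eta':=\eta/4$. Their dimensions and coefficients do not depend on their frames. We may therefore choose the frames by Lemma \ref{lem:dec}, with the frame of $P^\circ$ prescribed and with $\varepsilon$ small enough for Lemmas \ref{lem:obj} and \ref{lem:con}. Let $x_*$ be the sum of the minimizer of the first block and the feasible point of the second. Then $f(x_*)=0$, $\nabla f(x_*)=0$ and $Ax_*=b$. By \eqref{N} and \eqref{n}, there is $M=M(\eta,J)\ge1$ such that
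\[
hN\le S(T)+M(1+K(T)),\qquad2n\le(1+3\eta')\Big(C(T)+M\big(1+S(T)+K(T)\big)\Big).
\]
The two lemmas give the result, because $(1+\eta')^{-2}$ and $(1-\eta')/(1+3\eta')$ are at least $1-\eta$.
\end{proof}

\begin{rmk}
Since $\lambda_*=0$, the left-hand side of \eqref{low1} is also the primal-dual gap. For $s=c=0$ the theorem gives errors of order $R^2/(1+K)^2$ and $R/(1+K)$. These are the continuous-time counterparts of the bounds in \cite{Nem,Nes,OX}, with the integral of the Lipschitz constant in place of the number of iterations. In particular, no autonomous Lipschitz flow has a worst-case rate better than $t^{-2}$ for the objective or $t^{-1}$ for the feasibility measure.
\end{rmk}

\begin{rmk}
Assumption \ref{ass} excludes discontinuous mechanisms such as restarts, as well as subroutines such as the projection onto the feasible set. As usual for dimension-free lower bounds, the theorem makes no assertion in a fixed finite dimension.
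\end{rmk}

\section{Exact optimality of the critical system}

We now take $\alpha=3$, $\theta=\frac12$, $\beta=0$ and $\delta\equiv1$ in \eqref{TR}, and write the constraint as $\sigma Ax=\sigma b$ with $\sigma>0$:
\begin{equation}\label{crit}
\begin{dcases}
\ddot x+\frac3t\dot x+\nabla f(x)+\sigma A^*\Big(\lambda+\frac t2\dot\lambda\Big)=0,\\
\ddot\lambda+\frac3t\dot\lambda-\sigma\Big(A\Big(x+\frac t2\dot x\Big)-b\Big)=0.
\end{dcases}
\end{equation}
Both positions and both velocities are zero at $t=t_0$.

\subsection{The energy function}

The first statement below comes from the standard energy of \cite{ZLC,BN,HN}. We include its proof because the constant matters.

\begin{lem}\label{lem:up}
Let $T\ge t_0$.
\begin{enumerate}
\item For every problem in $\mathcal P(R,\rho)$, the solution of \eqref{crit} satisfies
\[
\Err(x(T))\le\frac{2R^2}{T^2}\bigg(1+t_0^2\Big(\frac14+\frac\rho R\Big)\bigg)+\frac{2\rho^2}{\sigma^2T^2}.
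\]
\item The system \eqref{crit} is a flow with $J=1$, $S(T)\le T$, $C(T)\le\sigma T^2/4$ and $K(T)\le3\ln(T/t_0)+\sigma t_0$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $u:=x+\frac t2\dot x$ and $v:=\lambda+\frac t2\dot\lambda$. Then $\dot u=-\frac t2(\nabla f(x)+\sigma A^*v)$ and $\dot v=\frac{\sigma t}2(Au-b)$.

(i) For $\mu\in\sY$ let
\[
\E_\mu(t):=\frac{t^2}4\big(f(x)-f_*+\sigma\langle\mu,Ax-b\rangle\big)+\frac12\|u-x_*\|^2+\frac12\|v-\mu\|^2.
\]
In its derivative all terms containing $A$ cancel, and convexity gives
\[
\dot\E_\mu=\frac t2\big(f(x)-f_*-\langle\nabla f(x),x-x_*\rangle\big)\le0.
\]
Maximizing the inequality $\E_\mu(T)\le\E_\mu(t_0)$ over $\|\mu\|\le\rho/\sigma$ yields
\[
T^2\Err(x(T))\le t_0^2\Err(0)+2R^2+2\rho^2/\sigma^2.
\]
Since $\|\nabla f(x_*)\|=\|A^*\lambda_*\|\le\rho$ and $\|b\|\le R$, we have $\Err(0)\le R^2/2+2\rho R$.

(ii) Integrating the equation for $v$ gives $v=\frac\sigma4\big(t^2(Ax-b)+t_0^2b\big)$. With $p:=\dot x$, $q:=2v/t$, $s:=1$ and $c:=\sigma t/2$, we obtain
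\[
\dot p=-\nabla f(x)-cA^*q-\frac3tp,\qquad\dot q=cAp+\frac qt-\frac{\sigma t_0^2}{t^2}b.
\]
This is a flow that is idle on $[0,t_0]$, reads $b$ from the probe $Y_1=0$, and has $k=3/t+\sigma t_0^2/t^2$ for $t\ge t_0$.
\end{proof}

\subsection{The minimax error}

Fix $R,\rho>0$ and $J\ge1$. The best error that can be guaranteed with the budgets $\bar S,\bar C,\bar K>0$ is
\[
\mathfrak M(\bar S,\bar C,\bar K):=\inf\ \sup_{\mathcal P(R,\rho)}\Err(x(T)).
\]
The infimum is over all flows with $J$ probes and all $T>0$ such that $S(T)\le\bar S$, $C(T)\le\bar C$ and $K(T)\le\bar K$. The flow may be tailored to $R$, $\rho$ and the budgets.

\begin{thm}\label{thm:exact}
Let the budgets vary so that
\[
\frac{\bar S}{1+\bar K}\to+\infty,\qquad\frac{\bar C}{\bar S}\to+\infty,\qquad\bar K\ge7\ln\bar C.
\]
Then, with $V$ given by \eqref{V},
\[
\mathfrak M(\bar S,\bar C,\bar K)=(1+o(1))\,V(\bar S,\bar C).
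\]
This value is asymptotically attained by \eqref{crit} with $T=\min\{\bar S,2\sqrt{R\bar C/\rho}\}$, $\sigma=4\bar C/T^2$ and $t_0=1/\bar C$.
\end{thm}

\begin{proof}
Fix $\eta\in(0,1)$. Apply Theorem \ref{thm:lower} and take the supremum over $R_1,R_2>0$ with $R_1^2+R_2^2=R^2$. This gives
\[
\mathfrak M\ge(1-\eta)\,V\big(\bar S+M(1+\bar K),\ \bar C+M(1+\bar S+\bar K)\big).
\]
The two arguments equal $(1+o(1))\bar S$ and $(1+o(1))\bar C$. Hence $\liminf\mathfrak M/V(\bar S,\bar C)\ge1-\eta$, and $\eta$ is arbitrary.

For the stated parameters we have $T\to+\infty$ and $t_0\to0$. By Lemma \ref{lem:up}(ii), $S(T)\le\bar S$, $C(T)\le\bar C$, and eventually $K(T)\le6\ln\bar C+4/T^2\le\bar K$. By Lemma \ref{lem:up}(i) and \eqref{V2},
\[
\sup_{\mathcal P(R,\rho)}\Err(x(T))\le(1+o(1))\frac{2R^2}{T^2}+\frac{\rho^2T^2}{8\bar C^2}=(1+o(1))\,V(\bar S,\bar C).\qedhere
\]
\end{proof}

\begin{rmk}
By Proposition \ref{prop:TR}, the system \eqref{TR} satisfies $K\ll S\ll C$ for every admissible nondecreasing $\delta$. Some condition of the form $K\ll S$ is needed for an exact constant, because a feedback with gain comparable to $s$ can reproduce the first term of \eqref{flow}.

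If $\rho\le R$, then $V(T,T^2/4)=2(R^2+\rho^2)/T^2$. So the untuned system with $\sigma=1$ is asymptotically optimal for all such $R$ and $\rho$ at once, up to the factor $1+\frac54t_0^2$.
\end{rmk}

\begin{rmk}
We can now say what the rescalings $\delta(t)=t^n$, $n\ge0$, achieve. Condition \eqref{adm} implies $n\le\alpha-3$. If $n=\alpha-3$, then $\theta=1/(\alpha-1)$, and the substitution $t'=\frac2{\alpha-1}t^{(\alpha-1)/2}$ turns \eqref{TR} with $\beta=0$ into \eqref{crit} with $\sigma=1$. All these systems traverse the same optimal curves.

If $n<\alpha-3$, there is a loss already for $A=0$. Let $P$ solve $\ddot P+\frac\alpha t\dot P=t^n$ with $P(t_0)=\dot P(t_0)=0$, so that $P(t)\le t^{n+2}/((n+2)(\alpha+n+1))$. Put $g:=R/(2P(T)+1)$. Let $f$ be the Huber function of one coordinate that equals $g|x-R|-g^2/2$ for $|x-R|\ge g$. Starting from rest, $x=gP$ on $[t_0,T]$, and therefore
\[
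f(x(T))-f_*=\frac{R^2}{4P(T)+2}\ge(1+o(1))\,\frac{\alpha+n+1}{2n+4}\cdot\frac{2R^2}{S(T)^2}.
\]
The factor $(\alpha+n+1)/(2n+4)$ exceeds $1$. Thus, among the admissible powers, only the critical one achieves the optimal constant for the objective.
\end{rmk}

\section{Slow convergence on a single problem}

The problem in Theorem \ref{thm:lower} depends on $T$, whereas rates are usually stated for a fixed problem as $t\to+\infty$. We now treat this setting, in which a vanishing factor has to be allowed because little-$o$ rates occur. For asymptotic lower bounds in discrete time, see \cite{HJ}.

\begin{thm}\label{thm:single}
Let a flow and a function $\vartheta\colon[0,+\infty)\to(0,+\infty)$ with $\vartheta(t)\to0$ be given. Then there are a problem with a saddle point $(x_*,0)$, $\|x_*\|\le1$, and times $T_n\to+\infty$ such that, at each $t=T_n$,
\begin{equation}\label{single}
f(x(t))-f_*\ge\frac{\vartheta(t)}{(1+S(t)+K(t))^2},\qquad\|Ax(t)-b\|\ge\frac{\vartheta(t)}{1+C(t)+S(t)+K(t)}.
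\end{equation}
\end{thm}

\begin{proof}
Let $M:=M(\frac12,J)$. We construct finite problems $Q_n=(f^n,A^n,b^n)$ with mutually orthogonal frames. At the same time we choose radii $r_n$ with $r_{n+1}\le r_n/2$ and decreasing closed subspaces $\sX_n,\sY_n$ of finite codimension. Let $P_n$ denote the sum of $Q_1,\dots,Q_n$, and let $w^n$ be its trajectory. We start with $P_0=0$, $r_1=1$, $\sX_1=\sX$ and $\sY_1=\sY$.

At step $n$, choose $T_n\ge n$ with $2\vartheta(T_n)\le r_n^2/(4M^2)$. Apply Theorem \ref{thm:lower} with $\eta=\frac12$, $R_1=R_2=r_n/2$, $P^\circ=P_{n-1}$ and the subspaces $\sX_n,\sY_n$. We obtain $Q_n$ such that $f^n(x^n(T_n))$ and $\|A^nx^n(T_n)-b^n\|$ are at least twice the respective right-hand sides of \eqref{single}. By continuity, there is $\varepsilon_n>0$ such that these two quantities remain at least those right-hand sides when $x^n(T_n)$ is moved by at most $\varepsilon_n$.

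Gronwall's lemma provides a constant $L_n$, depending only on the flow and on $T_n$, with the following property. Suppose that replacing $P_n$ by another problem changes $\nabla f(x)$, $A^*q$, $Ap$ and each entry of $O$ by at most $2r$ when they are evaluated along $w^n$ on $[0,T_n]$. Then the two trajectories differ by at most $L_nr$ on $[0,T_n]$. Choose $0<r_{n+1}\le\min\{r_n/2,\varepsilon_n/L_n\}$.

Along $w^n$, the values of $x$, $p$, $q$ and of all probes on $[0,T_n]$ form compact subsets of $\sX$ and $\sY$. Take finite $r_{n+1}$-nets of these sets. Let $\sX_{n+1}\subseteq\sX_n$ and $\sY_{n+1}\subseteq\sY_n$ consist of the vectors orthogonal to these nets and to the frame of $P_n$. The projections of the compact sets onto $\sX_{n+1}$ and $\sY_{n+1}$ then have norm at most $r_{n+1}$. This completes step $n$.

Let $(f,A,b)$ be the sum of all the $Q_n$, and let $x_*$ be the sum of their solutions. Then $\|x_*\|^2=\sum_nr_n^2/2\le1$. The series $\sum_nf^n(x)$ converges, because $f^n(x)$ lies between $0$ and half the squared norm of the projection of $x-x_*$ onto the span of the $n$th frame. By orthogonality, $(f,A,b)$ satisfies \eqref{hyp}, with $f_*=0$ and the saddle point $(x_*,0)$.

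The sum of the $Q_l$ with $l>n$ is supported in $\sX_{n+1}$ and $\sY_{n+1}$. It has a solution of norm at most $r_{n+1}$, at which its gradient vanishes. Along $w^n$ on $[0,T_n]$ it therefore changes each of the vectors listed above by at most $2r_{n+1}$. Hence $\|x(T_n)-x^n(T_n)\|\le\varepsilon_n$. Since $f\ge f^n$ and $\|Ax-b\|\ge\|A^nx-b^n\|$, we obtain \eqref{single}.
\end{proof}

\begin{cor}
\begin{enumerate}
\item Let \eqref{adm} hold with $\delta$ nondecreasing. Consider \eqref{TR}, or any flow with $S+K=\bO(t\sqrt\delta)$ and $C=\bO(t^2\delta)$. For every positive function $\vartheta$ with $\vartheta(t)\to0$, there is a problem on which none of the primal-dual gap, the feasibility measure and the objective error is $\bO\big(\vartheta(t)/(t^2\delta(t))\big)$.
\item If $C+S+K=o(t^2)$, then there is a problem on which $\|Ax(t)-b\|$ is not $\bO(t^{-2})$.
\end{enumerate}
\end{cor}

\begin{proof}
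For (i), use Proposition \ref{prop:TR} and apply Theorem \ref{thm:single} to $\sqrt\vartheta$. For (ii), apply it to $\vartheta(t):=\sqrt{1+C(t)+S(t)+K(t)}/(1+t)$.
\end{proof}

\begin{rmk}
Part (ii) explains why the extrapolation coefficient $\theta t$ in \eqref{TR} is unbounded. By Remark \ref{rmk:general}, a system of this type whose coefficients are all $o(t)$ is a flow with $s=c=0$ and $K=o(t^2)$. Such a system cannot have the feasibility rate $\bO(t^{-2})$ on all problems.
\end{rmk}

\appendix
\section{Appendix}

It remains to verify the properties of the function \eqref{F}.

\begin{lem}\label{lem:F}
\begin{enumerate}
\item The function $F$ is convex, $\nabla F$ is $1$-Lipschitz, $F\ge0=F(X^*)$, and $-\gamma_l\le\partial_lF\le0$ for all $l$.
\item If $X_l\le(H-2)\gamma_l$ and $X_i\ge-\gamma_i$ for all $i>l$, then $\partial_iF(X)=0$ for all $i>l$.
\end{enumerate}
\end{lem}

\begin{proof}
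(i) Substitute $y_l=-a_l\gamma_l$ in \eqref{F}. Then
\[
F(X)=\max_{y\in\Delta}\Big\{\langle y,X-X^*\rangle-\frac12\|y\|^2\Big\},
\]
where $\Delta$ is a simplex containing $0$. Hence $F$ is convex and nonnegative, and $F(X^*)=0$. Its gradient is the unique maximizer, namely the projection of $X-X^*$ onto $\Delta$, and this projection is $1$-Lipschitz. In particular $\partial_lF(X)=-a_l\gamma_l$, where $a$ is the maximizer in \eqref{F}.

(ii) Suppose that $a_i>0$ for some $i>l$. Moving weight from $a_i$ to $a_l$ cannot increase the expression in \eqref{F}, so
\[
\varphi_i-\gamma_iX_i-a_i\gamma_i^2\ge\varphi_l-\gamma_lX_l-a_l\gamma_l^2.
\]
The sequences $(\varphi_l)$ and $(\gamma_l)$ decrease, so the left-hand side is strictly less than $\varphi_{l+1}+\gamma_l^2$. The right-hand side is at least $\varphi_l-(H-1)\gamma_l^2=\varphi_{l+1}+\gamma_l^2$. This is a contradiction.
\end{proof}

\end{document}
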